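\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact parameter recovery in non-diagonalizable\\
bilinear stochastic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusivity of a stochastic heat equation with spatially constant
multiplicative noise is known to be computable from the initial and the
terminal values of one solution. We consider noise that depends on the
space variable and therefore couples the Fourier coefficients. If the
coefficients of the noise are trigonometric polynomials, not all
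constant, or if they are not analytic, then the terminal value alone
determines the diffusivity, for any number of driving Wiener processes.
The formulas involve a limit, and an example shows that no formula based
on finitely many Fourier coefficients can replace them.

\smallskip\noindent
{\bf AMS classification:} Primary 62F12; Secondary 60H15, 30D15.
\end{abstract}

\section{Introduction}

A parameter can be computed without error from one observation only if
different values of the parameter lead to mutually singular
distributions. For the drift of a non-degenerate diffusion on a finite
time interval this does not happen. For stochastic parabolic equations it
often does, as Huebner and Rozovskii \cite{HR} showed for additive noise
and continuous observation in time. It is then natural to ask how much of
the trajectory is needed.

We study this question for the It\^o equation
\begin{equation}\label{eq}
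du-\theta u_{xx}\,dt=\sum_{j\ge1}\sigma_j(x)\,u\,dW_j(t),
\qquad t>0,\ x\in(0,\pi),
\end{equation}
with zero boundary conditions and a deterministic initial condition
$u_0\in L_2(0,\pi)$. The $W_j$ are independent Wiener processes, the real
functions $\sigma_j$ are known, and $\theta>0$ is unknown. Put
$h_k(x)=\sqrt{2/\pi}\sin kx$ and $u_k(t)=(u(t),h_k)$. There are two cases:
\begin{itemize}
\item the equation is {\bf diagonalizable} if every $\sigma_j$ is
constant, and then each $u_k$ is a geometric Brownian motion;
\item otherwise it is {\bf non-diagonalizable}, and the $u_k$ solve an
infinite coupled system.
\end{itemize}

The first case was treated by Cialenco and Lototsky \cite{CL}. For the
noise $u\,dW$ and $u_k(0)\ne0$, their Theorem 1.1 gives a long-time
formula for $\theta$ and, for each $T>0$ and $n\neq k$, the two
fixed-time formulas
\begin{equation}\label{old}
\theta=\lim_{k\to\infty}\frac1{k^2T}\ln\frac{u_k(0)}{u_k(T)},
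\qquad
\theta=\frac1{T(k^2-n^2)}\ln\frac{u_n(T)u_k(0)}{u_k(T)u_n(0)}.
\end{equation}
They call the second one a closed-form exact estimator. Later work on
fractional noise \cite{C10} and on Bayesian estimators \cite{CCG} keeps
the diagonal structure; see also the survey \cite{C18}.

For multiplicative noise without this structure, the results known to us
concern noise that is rough in space. The closest one is by
Posp\'\i\v sil and Tribe \cite{PT}, who recover $\theta$ under space-time
white noise from the spatial quadratic variation of $u(T)$. Temporal
variations are studied in \cite{Ch,LHY}, and local measurements,
continuous in time, in \cite{JR}. Variations of higher order handle
additive noise with a finite, power-law smoothness \cite{CKP}. None of
these methods applies to the noise $\cos x\,u\,dW$, for which $u(T)$ is
an entire function of $x$. The first formula in \eqref{old} fails there
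as well (Example \ref{ex1}).

The purpose of this paper is to extend fixed-time recovery of $\theta$ to
non-diagonalizable equations. Write
\begin{equation}\label{coef}
\sigma_j(x)=\sum_{k\ge0}\sigma_{jk}\cos kx,\qquad
a_k=\Big(\sum_j\sigma_{jk}^2\Big)^{1/2},\qquad\text{and assume}\quad
\sum_{k\ge0}(1+k^2)a_k^2<\infty .
\end{equation}
The assumption means that $\sum_j\|\sigma_j\|^2_{H^1(0,\pi)}<\infty$.

\begin{theorem}\label{main}
The parameter $\theta$ in \eqref{eq} is recovered from $u(T)$ as follows.
\begin{enumerate}
\item[(F1)] Suppose that $u_0\ne0$ and that, for some $m\ge1$, we have
$a_m>0$ and $a_k=0$ for $k>m$. Then, with probability one, for all $T>0$
simultaneously,
$$
\theta=\frac{e^2a_m^2}{8}
\Big(\limsup_{k\to\infty}\,k\,|u_k(T)|^{m/k}\Big)^{-2}.
$$
\item[(F2)] Suppose that $u_1(0)\ne0$ and that, for some $\rho\ge0$,
\begin{equation}\label{rho}
\sum_kk^2e^{2rk}a_k^2\quad\text{is finite for $r=\rho$ and infinite for
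every $r>\rho$.}
\end{equation}
Then there are positive numbers $\omega_{nk}$, depending only on the
functions $\sigma_j$, such that for every $T>0$, with probability one,
$$
\theta=\lim_{N\to\infty}
\frac{\sum_{n\le N}\sum_kk^2\omega_{nk}^2\sum_j(\sigma_ju(T),h_k)^2}
{2\sum_{n\le N}\sum_kk^4\omega_{nk}^2\,u_k^2(T)} .
$$
\end{enumerate}
In both cases the distributions of $u(T)$ for different values of
$\theta$ are mutually singular.
\end{theorem}

Condition \eqref{rho} holds with $\rho=0$ as soon as the even
$2\pi$-periodic extension of one $\sigma_j$ is not real-analytic. No
regular decay of $a_k$ is required. Hence Theorem \ref{main} covers every
non-diagonalizable equation with finitely many coefficients that are
trigonometric polynomials, algebraic polynomials, continuous splines, or
smooth functions with compact support in $(0,\pi)$.

Unlike \eqref{old}, neither formula uses the initial condition. In the
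diagonalizable case this is impossible: for $\theta'<\theta$, the pairs
$(\theta,u_0)$ and $(\theta',e^{(\theta-\theta')T\partial_x^2}u_0)$
produce the same $u(T)$. On the other hand, we show that for the noise
$\cos x\,u\,dW$ no function of finitely many $u_k(T)$ is an exact
estimator, even if $u_0$ is known. In general, therefore, the passage to
the limit cannot be avoided.

One class of coefficients remains open: those for which $a_k$ decays
exponentially, does not vanish for all large $k$, and violates
\eqref{rho}. An example is $\sigma_1=e^{\cos x}$. We also make no claim
about rates of convergence.

Section \ref{s2} collects the facts we need about the equation. Formula
(F1) is proved in Section \ref{s3} by a pathwise argument in the complex
plane. Formula (F2) is a law of large numbers and is proved in Section
\ref{s4}, where the $\omega_{nk}$ are constructed. Section \ref{s5}
contains the negative result.

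\section{Bilinear Heat Equations}\label{s2}

Let $\mathbf H^\gamma$ be the space with norm
$\|f\|_\gamma^2=\sum_kk^{2\gamma}(f,h_k)^2$, and let
$P_th_k=e^{-\theta k^2t}h_k$ for $\re t\ge0$. We write $\|\cdot\|_\Omega$
for the norm in $L_2(\Omega)$, $|\cdot|$ for the norm in $\ell_2$, and
$W=(W_j)_{j\geq1}$. The letter $C$ denotes constants that may change from
line to line.

By \eqref{coef}, $\sum_j\|\sigma_jf\|_\gamma^2\le C\|f\|_\gamma^2$ for
$\gamma=0,1$. So \eqref{eq} is parabolic in the triple
$(\mathbf H^{\gamma+1},\mathbf H^\gamma,\mathbf H^{\gamma-1})$ for these
$\gamma$. By the standard theory \cite[Chapter 3]{R}, an initial
condition in $L_2(\Omega;\mathbf H^\gamma)$ gives a unique solution,
continuous in $\mathbf H^\gamma$, with
$\E\sup_{t\le T}\|u\|_\gamma^2+\E\int_0^T\|u\|_{\gamma+1}^2dt<\infty$.
Using this with $\gamma=0$, and then restarting with $\gamma=1$, we get
\begin{equation}\label{H2}
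\E\|u(t)\|_2^2<\infty\quad\text{for almost all }t>0 .
\end{equation}
The Picard iterations for the mild form of the equation converge in
$C([0,T];L_2(\Omega;\mathbf H^0))$. They give the Wiener chaos expansion
\begin{equation}\label{chaos}
u(t)=P_tu_0+\sum_{n\ge1}\ \sum_{j_1,\dots,j_n}\
\int\limits_{0<t_1<\dots<t_n<t}
P_{t-t_n}\sigma_{j_n}\cdots P_{t_2-t_1}\sigma_{j_1}P_{t_1}u_0\,
dW_{j_1}(t_1)\cdots dW_{j_n}(t_n).
\end{equation}

The Fourier coefficients satisfy
\begin{equation}\label{modes}
du_k=-\theta k^2u_k\,dt+\sum_{l\geq1}u_l\,M_{kl}\cdot dW,\qquad
M_{kl}=\big((\sigma_jh_l,h_k)\big)_{j\ge1}\in\ell_2 .
\end{equation}
Put $\sigma^{(0)}=(2\sigma_{j0})_j$ and $\sigma^{(k)}=(\sigma_{jk})_j$
for $k\ge1$. Then $M_{kl}=\frac12(\sigma^{(|k-l|)}-\sigma^{(k+l)})$. With
$\gamma_p=M_{p1}$, telescoping gives
\begin{equation}\label{tele}
M_{kl}=\gamma_{|k-l|+1}+\gamma_{|k-l|+3}+\dots+\gamma_{k+l-1},
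\qquad \sigma^{(k)}=2(\gamma_{k+1}+\gamma_{k+3}+\cdots).
\end{equation}

\section{Decay Rate Estimators}\label{s3}

In this section the assumptions of (F1) are in force, and
$$
\tau=\frac{a_m}{m\sqrt{8\theta}} .
$$

\begin{theorem}\label{type}
With probability one, for every $T>0$ the function $u(T,\cdot)$ is entire
and
\begin{equation}\label{growth}
\limsup_{y\to+\infty}e^{-my}\ln\max_{x\in\mathbb R}|u(T,x+iy)|=\tau .
\end{equation}
\end{theorem}

This implies (F1). Indeed, let $g(\zeta)=\sum_ku_k(T)\zeta^k$. Then
$u(T,z)$ is a constant multiple of $g(e^{iz})-g(e^{-iz})$, so the left
side of \eqref{growth} is
$\limsup_{r\to\infty} r^{-m}\ln\max_{|\zeta|=r}|g(\zeta)|$. By the
classical formula for the type of an entire function
\cite[Chapter I]{L}, this number equals
$(em)^{-1}\limsup_kk|u_k(T)|^{m/k}$.

The number $\tau$ comes from the It\^o correction, which dominates the
noise far from the real axis. To see the correction we use the
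exponential substitution of robust nonlinear filtering. Baras,
Blankenship and Hopkins \cite{BBH} used it to find the tails, on the real
line, of solutions of Zakai equations with unbounded coefficients. We
also borrow the relaxed limits of Barles and Perthame \cite{BP}, and
exponentially weighted norms of holomorphic functions as in analytic
microlocal analysis \cite{S}.

\subsection{Reduction to a deterministic equation}

Let $Z(t,x)=\sum_j\sigma_j(x)W_j(t)$ and $q=\sum_j\sigma_j^2$. With
probability one, $Z$ is a cosine polynomial of degree at most $m$ whose
coefficients are continuous in $t$. By the It\^o formula, with
probability one $e^{-Z}u$ is a weak solution of
$\partial_tv=\theta(\partial_x+Z_x)^2v-qv/2$ on $(0,\infty)$. Fix such a
path and then fix $T>0$. The rest of the proof is deterministic.

Extend $v=e^{Z(T)-Z(t)}u$ to an odd $2\pi$-periodic function. Then
$v(T)=u(T)$ and
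\begin{equation}\label{det}
v_t=\theta v_{xx}+\alpha v_x+\beta v,\qquad
\alpha=2\theta b,\quad\beta=\theta(b_x+b^2)-q/2,\quad b=Z_x(t)-Z_x(T).
\end{equation}
Here $\alpha$ and $\beta$ are trigonometric polynomials of degrees at
most $m$ and $2m$, and the coefficients of $b$ tend to zero as $t\to T$.

\begin{lemma}\label{apriori}
For $0<t\le T$ the function $v(t,\cdot)$ is entire and not identically
zero, and \eqref{det} holds in $\mathbb C$. For each $t_*\in(0,T)$,
$$
|v(t,x+iy)|\le C\exp(Ce^{m|y|}),\qquad t_*\le t\le T .
$$
\end{lemma}

\begin{proof}
The complex Fourier coefficients $c_k$ of $v$ are uniformly bounded, and
for $k\ne0$
$$
|\dot c_k+\theta k^2c_k|\le C|k|\max_{|d|\le m}|c_{k-d}|
+C\max_{|d|\le2m}|c_{k-d}| .
$$
Let $t_0=0$ and $t_n-t_{n-1}=cn^{-3/2}$, with $c$ chosen so that
$t_n\uparrow t_*$. Put
$\mu_n=\sup\{|c_k(t)|:|k|\ge nm,\ t_n\le t\le T\}$. Variation of
constants from the time $t_{n-1}$ gives, for $n\geq2$,
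$$
\mu_n\le e^{-c\theta\sqrt n}\mu_{n-1}+Cn^{-1}\mu_{n-1}+Cn^{-2}\mu_{n-2}.
$$
By induction, $\mu_n\le A^{n+1}/n!$ for some $A$. Summing the Fourier
series gives the analyticity, the bound, and the equation in $\mathbb C$.

It remains to prove backward uniqueness, for which we use the classical
argument. Let $f=\alpha v_x+\beta v$. As long as $v\ne0$, the quotient
$\Lambda=\|v\|_1^2/\|v\|_0^2$ satisfies
$\dot\Lambda\le\|f\|_0^2/(2\theta\|v\|_0^2)\le C(1+\Lambda)$, and
$\frac d{dt}\ln\|v\|_0\ge-C(1+\Lambda)$. Since $v(t)\ne0$ for small
$t>0$, it cannot vanish later.
\end{proof}

\subsection{A comparison principle}

From now on
$$
z=x+iy,\qquad w=e^{-imz}=X+iY .
$$
Given sequences $R_n\to\infty$ and $T_n\to T$ with $T_n\le T$, define for
$s\le0$
$$
v_n(s,z)=v\Big(T_n+\frac s{R_n},\,z+\frac im\ln R_n\Big),\qquad
V(s,z)=\limsup_{\substack{n\to\infty,\ z'\to z\\ s'\to s,\ s'\le0}}
R_n^{-1}\ln|v_n(s',z')| .
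$$
We also use two limits that do not depend on the sequences:
$$
\bar V(z)=\limsup_{\substack{R\to\infty,\ z'\to z\\ t\to T,\ t\le T}}
R^{-1}\ln\Big|v\Big(t,z'+\frac im\ln R\Big)\Big| ,
$$
and $U(z)$, defined in the same way with $t=T$. All three functions are
upper semicontinuous. We have $V,U\le\bar V$, and $\bar V\le C|w|$ by
Lemma \ref{apriori}. The functions $\bar V$ and $U$ are $2\pi$-periodic
in $x$, and they are multiplied by $e^{my}$ when $z$ is replaced by
$z+iy$. Each of $U$ and $V(s,\cdot)$ is a decreasing limit of regularized
suprema of subharmonic functions that are locally uniformly bounded
above. So each is subharmonic or identically $-\infty$.

The shift of $z$ multiplies $w$ by $R_n$, and the leading term of $q$ is
$a_m^2w^2/4$. Therefore \eqref{det} becomes
\begin{equation}\label{scaled}
R_n^{-1}\partial_sv_n=\theta R_n^{-2}\partial_z^2v_n
+R_n^{-1}\alpha_n\partial_zv_n+\beta_nv_n,\qquad
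\alpha_n\to0,\quad\beta_n\to-\theta m^2\tau^2w^2 ,
\end{equation}
where the convergence is locally uniform, together with the derivatives
in $z$. For a smooth real function $\Phi$, and with
$\partial_z=(\partial_x-i\partial_y)/2$, put
\begin{equation}\label{ham}
H[\Phi]=\theta\re\big(4(\partial_z\Phi)^2-m^2\tau^2w^2\big)
=-\theta m^2\re\big(w^2(\xi^2+\tau^2)\big),\qquad \xi=\Phi_X-i\Phi_Y .
\end{equation}
In the second expression $w$ is used as a local coordinate.

\begin{lemma}\label{comp}
Let $D\subset\mathbb C$ be open and bounded, and let $\delta>0$. Let
$\Phi$ be smooth near $[-\delta,0]\times\bar D$, with $V<\Phi$ on
$[-\delta,0]\times\partial D$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Phi_s>H[\Phi]$ on $[-\delta,0]\times\bar D$, and
$V(-\delta,\cdot)<\Phi(-\delta,\cdot)$ on $\bar D$;
\item[(b)] $\Phi_s<H[\Phi]$ on $[-\delta,0]\times\bar D$, $T_n=T$ for all
$n$, and $U<\Phi(0,\cdot)$ on $\bar D$.
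\end{enumerate}
Then $V(0,\cdot)\le\Phi(0,\cdot)$ in $D$.
\end{lemma}

\begin{proof}
Fix $z_0\in D$. By compactness there are $c>0$ and a neighborhood $O$ of
$\partial D$ such that $|v_n|\le e^{R_n(\Phi-c)}$ on
$[-\delta,0]\times O$ for large $n$. Take $0\le\chi\in C_0^\infty(D)$
equal to one near $z_0$ and near $D\setminus O$, and put
$$
E_n(s)=\int\chi\,|v_n|^2e^{-2R_n\Phi}\,dx\,dy .
$$
Since $\partial_z\bar v_n=0$, equation \eqref{scaled} gives
$$
R_n^{-1}\partial_s|v_n|^2=2\re\big(\theta R_n^{-2}\partial_z^2
+R_n^{-1}\alpha_n\partial_z+\beta_n\big)|v_n|^2 .
$$
Integrate by parts. The terms with derivatives of $\chi$ are supported in
$O$, so, uniformly in $s$,
$$
R_n^{-1}E_n'(s)=2\int\big(H[\Phi]-\Phi_s+o(1)\big)
\chi\,|v_n|^2e^{-2R_n\Phi}\,dx\,dy+O(e^{-2cR_n}).
$$
In case (a), $E_n(-\delta)\to0$ and $E_n'\le o(1)$. In case (b),
$E_n(0)\to0$ and $E_n'\ge-o(1)$. In both cases $\sup_sE_n(s)\to0$. The
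mean value inequality on discs of radius $1/R_n$ now gives
$|v_n|\le CR_ne^{R_n\Phi}$ near $z_0$, for all $s\in[-\delta,0]$.
\end{proof}

\subsection{The exact growth}

\begin{lemma}\label{upper}
$\bar V\le\tau|Y|$ in $\mathbb C$.
\end{lemma}

\begin{proof}
For $\kappa\ge0$ let
$\Phi_\kappa=\big(\kappa^2X^2+(\kappa^2+\tau^2)Y^2\big)^{1/2}$. If
$\kappa>0$, then $\xi=(\kappa^2X-i(\kappa^2+\tau^2)Y)/\Phi_\kappa$, and
so $\xi^2+\tau^2=\kappa^2(\kappa^2+\tau^2)\bar w^2/\Phi_\kappa^2$. By
\eqref{ham}, $H[\Phi_\kappa]<0$.

Let $\kappa$ be the smallest non-negative number with
$\bar V\le\Phi_\kappa$, and suppose that $\kappa>0$. By homogeneity,
periodicity and upper semicontinuity, $\bar V(z_0)=\Phi_\kappa(z_0)$ at
some point $z_0$. Choose $R_n$ and $T_n$ so that $V(0,z_0)=\bar V(z_0)$.
Put
$$
\Phi=\Phi_\kappa+|z-z_0|^2-\eps(s+1/2),\qquad
D=\{|z-z_0|<r\},\qquad\delta=1 .
$$
For small $r$ we have $H[\Phi]\le-c<0$ on $\bar D$. If
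$0<\eps<\min(c,r^2)$, then Lemma \ref{comp}(a) applies and gives
$V(0,z_0)\le\Phi_\kappa(z_0)-\eps/2$. This is a contradiction, so
$\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{type}]
Write $U=e^{my}f(x)$. The left side of \eqref{growth} is $\tau'=\max f$.
Lemma \ref{upper} gives $\tau'\le\tau$. Also $\tau'\ge0$, because $u(T)$
has a non-zero Fourier coefficient. Suppose that $\tau'<\tau$, and choose
$\tau'<\tau_1<\tau_2<\tau$.

\emph{Step 1: $U(0)=0$ and $U\le\tau'|Y|$.} Since $U$ is subharmonic,
$f''+m^2f$ is a non-negative measure and $f$ is continuous. Let
$x_l=l\pi/m$. Then
$$
0\le\int_{x_l}^{x_{l+1}}|\sin mx|\,(f''+m^2f)(dx)
=m\big(f(x_l)+f(x_{l+1})\big),
$$
while $f(x_l)\le0$ for all $l$ by Lemma \ref{upper}. So $f(x_l)=0$, and
the measure vanishes on $(x_l,x_{l+1})$. On this interval
$f=c_l|\sin mx|$ with $c_l\le\tau'$, as claimed.

From now on take $T_n=T$ and choose $R_n$ so that $V(0,0)=0$. Near $z=0$
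we use the coordinate $w$; the point $z=0$ is $w=1$.

\emph{Step 2: $V(0,\cdot)\le\tau'|Y|$.} Fix $z_0$ and
$c_0>\tau'|Y(z_0)|$. Let $D$ be a disc centered at $z_0$ with $U<c_0$ on
$\bar D$. Take $\delta=1$ and $\Phi=c_0+A|z-z_0|^2-Bs$. For large $A$ we
have $V<\Phi$ on $[-1,0]\times\partial D$, for every $B\geq0$. For large
$B$ we then have $\Phi_s<H[\Phi]$. Lemma \ref{comp}(b) gives
$V(0,z_0)\le c_0$.

\emph{Step 3: there is $\delta>0$ such that}
\begin{equation}\label{slope}
V\le\tau_1|Y|\qquad\text{for }-\delta\le s\le0,\quad|w-1|\le1/4 .
\end{equation}
Let $\eps>0$. By Step 2 and upper semicontinuity there is $\delta>0$ such
that $V\le\tau'|Y|+\eps$ for $-\delta\le s\le0$ and $|w-1|\le1/2$. The
line $Y=0$ cuts this disc into two halves. In each half,
$V(s,\cdot)-\tau'|Y|$ is subharmonic or identically $-\infty$. It is at
most $\eps$ on the arc and, by Lemma \ref{upper}, at most zero on the
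diameter. The harmonic measure of the arc is at most $C|Y|$ for
$|w-1|\le1/4$, with an absolute constant $C$. Hence
$V\le(\tau'+C\eps)|Y|$ there, and a small $\eps$ gives \eqref{slope}.

\emph{Step 4.} With this $\delta$, let $D=\{|w-1|<r\}$, $r\le1/4$, and,
for a new parameter $\eps>0$,
$$
\Phi=\tau_2\sqrt{Y^2+\eps^2}+(X-1)^2-2\tau_2\eps\,(1+s/\delta).
$$
Since $|\Phi_Y|\le\tau_2$ and $|\Phi_X|\le2r$, we have
$\re(w^2(\xi^2+\tau^2))\ge\tau^2-\tau_2^2-Cr$ on $\bar D$. Fix $r$ so
small that $H[\Phi]\le-c<0$, with $c$ independent of $\eps$. For small
$\eps$ we have $\Phi_s=-2\tau_2\eps/\delta>H[\Phi]$. By \eqref{slope},
$V<\Phi$ at $s=-\delta$. On $[-\delta,0]\times\partial D$, again for
small $\eps$,
$$
\Phi-V\ge(\tau_2-\tau_1)|Y|+(X-1)^2-2\tau_2\eps>0 .
$$
Lemma \ref{comp}(a) gives $V(0,0)\le-\tau_2\eps$, which contradicts
$V(0,0)=0$. Hence $\tau'=\tau$.
\end{proof}

\begin{example}\label{ex1}
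For $du-\theta u_{xx}dt=(c+a\cos x)u\,dW$ with $a\ne0$, formula (F1)
reads
$$
\theta=\frac{a^2}8\Big(\limsup_{k\to\infty}|k!\,u_k(T)|^{1/k}\Big)^{-2}.
$$
In particular $\liminf_kk^{-2}\ln|u_k(0)/u_k(T)|\le0$. So the first
formula in \eqref{old} fails for every $a\neq0$, however small.
\end{example}

\section{Weighted Energy Estimators}\label{s4}

In this section the assumptions of (F2) are in force. At high
frequencies, $u(T)$ is approximately a Gaussian response to the most
recent noise, with variance proportional to $1/\theta$. Freezing the
solution shortly before $T$ to exploit this is a familiar device
\cite{PT}. Two points need new arguments. We have to find the relevant
frequencies without any regularity of the sequence $a_k$. We also have to
show that the amplitude of the response is not zero.

\subsection{Weighted bounds}

We use truncated exponential weights; concave exponents of a similar kind
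appear in the study of convolution tails \cite{FK}. For $0\le\eps\le1$
and $c\ge0$ let
$$
\nu_k=\exp\big(\rho k+\eps\min(k,c)\big),\qquad
\Gamma(\nu)^2=\sum_{p\ge1}p^2\nu_p^2|\gamma_p|^2 .
$$
The sequence $\nu$ is non-decreasing, $1\le\nu_k\le e^{(\rho+1)k}$, and
$\nu_k\le\nu_l\nu_{|k-l|}$. By \eqref{rho} and \eqref{tele},
\begin{equation}\label{crit}
\sum_pp^2e^{2rp}|\gamma_p|^2\quad\text{is finite for $r=\rho$ and
infinite for $r>\rho$.}
\end{equation}
Indeed, finiteness for some $r>\rho$ would give $a_k\le Ce^{-rk}$,
contrary to \eqref{rho}.

\begin{lemma}\label{col}
Let $G_{kl}=(k/l)\,\nu_{|k-l|}|M_{kl}|$. Then
$\sum_kG_{kl}^2\le36\,\Gamma(\nu)^2$ for every $l$.
\end{lemma}

\begin{proof}
Use \eqref{tele}. For $k>2l$, the vector $M_{kl}$ is a sum of $l$ terms
$\gamma_p$ with $p>k-l>k/2$, so $G_{kl}\le(2/l)\sum_pp\nu_p|\gamma_p|$,
summed over these $p$. By Minkowski's inequality such $k$ contribute at
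most $4\Gamma^2$. For $k\le2l$ we have
$G_{kl}\le2\sum_{p>|k-l|}\nu_p|\gamma_p|$, and each value of $|k-l|$
occurs at most twice. By Hardy's inequality
$\sum_{n\geq1}(\sum_{p\ge n}x_p)^2\le4\sum_pp^2x_p^2$, such $k$
contribute at most $32\Gamma^2$.
\end{proof}

\begin{lemma}\label{tail}
For every $\Gamma_0$ there is $C$ such that, whenever
$\Gamma(\nu)\le\Gamma_0$,
$$
\sum_{k\ge L}k\nu_k\sup_{T/2\le t\le T}\|u_k(t)\|_\Omega\le CL^{-1/2},
\qquad L\ge1 .
$$
\end{lemma}

\begin{proof}
By \eqref{H2} there is $t_0<T/4$ such that $d_k=k\|u_k(t_0)\|_\Omega$
satisfies $\sum k^2d_k^2<\infty$. Let $\phi(t)=\min(1,4(t-t_0)/T)$, so
that $\phi=1$ on $[T/2,T]$, and put
$$
\xi_k=\sup_{t_0\le t\le T}e^{-\lambda(t-t_0)}k\,\nu_k^{\phi(t)}
\|u_k(t)\|_\Omega .
$$
Take $\lambda$ so large that $4(\rho+1)k/T\le(\theta k^2+\lambda)/2$ for
all $k$. Apply the It\^o isometry to the mild form of \eqref{modes},
started at $t_0$. Since $(\nu_k/\nu_l)^\phi\le\nu_{|k-l|}$, we get
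$\xi_k\le d_k+(\theta k^2+\lambda)^{-1/2}\sum_lG_{kl}\xi_l$. By Lemma
\ref{col} and the Cauchy--Schwarz inequality,
\begin{equation}\label{absorb}
\sum_{k\ge L}\xi_k\le\sum_{k\ge L}d_k+6\Gamma_0
\Big(\sum_{k\ge L}\frac1{\theta k^2+\lambda}\Big)^{1/2}\sum_l\xi_l .
\end{equation}
Increase $\lambda$ until the factor in front of $\sum_l\xi_l$ is at most
$1/2$ for $L=1$. The same inequality holds with a Picard iterate on the
left and the preceding iterate on the right. Starting the iterations from
zero, we get $\sum_k\xi_k\le2\sum_kd_k$ for every iterate, and then for
$u$ by Fatou's lemma. Now \eqref{absorb} gives the result for all $L$.
\end{proof}

\subsection{Non-degeneracy}

Let $I_l=\{1-l,3-l,\dots,l-1\}$, and define
$$
S_l(z)=\frac{\sin lz}{\sin z}=\sum_{d\in I_l}e^{-idz},\qquad
\Psi(z)=\sum_{l\geq1}u_l(T)S_l(z),\qquad|\im z|\le\rho .
$$
We have $|S_l(z)|\le le^{\rho l}$. By Lemma \ref{tail} with $\eps=0$, the
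series converges in $L_2(\Omega)$ and, with probability one, uniformly
in $z$.

\begin{lemma}\label{nonzero}
For each fixed $z$ with $|\im z|\le\rho$, we have
$\mathbb P(\Psi(z)=0)=0$.
\end{lemma}

\begin{proof}
Let $F=\Psi(z)$. We show first that $\mathbb P(F=0)$ is $0$ or $1$. Let
$\tilde F$ be the same functional for the equation with coefficients
$2\sigma_j$; it is also square integrable. By \eqref{chaos}, its chaos
component of order $n$ is $2^n$ times that of $F$. Let
$\eta_1,\eta_2,\dots$ be the Wiener integrals of an orthonormal basis in
$L_2((0,T);\ell_2)$. Fix $d$ and expand in Hermite polynomials:
$$
F=\sum_nF_n\frac{H_n(\eta_d)}{\sqrt{n!}},\qquad
\sum_n4^n\E|F_n|^2\le\E|\tilde F|^2<\infty ,
$$
where the $F_n$ depend only on the remaining variables. We have
$|H_n(\zeta)|\le\sqrt{n!}\,e^{\sqrt n|\zeta|}$ for $\zeta\in\mathbb C$.
So, for almost all values of the remaining variables, $F$ is an entire
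function of $\eta_d$. Its real zeros form either a null set or the whole
line. Hence the indicator of $\{F=0\}$ does not depend on $\eta_d$, up to
a null set. This holds for all $d$, so the Hermite expansion of the
indicator is a constant.

Now suppose that $F=0$ almost surely. Conditioning on $\mathcal F_{T/2}$
gives $\varphi(u(T/2))=0$, where $\varphi$ is the bounded functional on
complex $L_2(0,\pi)$ with $\varphi(h_l)=S_l(z)e^{-\theta l^2T/2}$. Note
that $\varphi(h_1)\ne0$. By \eqref{chaos} and the continuity of its
kernels,
$$
\varphi(P_{r_n}\sigma_{j_n}\cdots P_{r_1}\sigma_{j_1}P_{r_0}u_0)=0
\qquad\text{for }r_0,\dots,r_n>0,\quad r_0+\dots+r_n=T/2 .
$$
By analyticity this extends to complex $r_0,\dots,r_n$ with positive real
parts and the same sum. By strong continuity it extends to non-negative
real parts. Put $\psi=P_{T/2}u_0$ and $B_j(t)=P_{it}\sigma_jP_{-it}$ for
$t\in\mathbb R$. We conclude that $\varphi$ vanishes on the closed span
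of the vectors $B_{j_n}(t_n)\cdots B_{j_1}(t_1)\psi$, $n\ge0$.

Let $\Pi$ be the orthogonal projection on this span, with matrix
$\Pi_{kl}$. The span is invariant under the self-adjoint operators
$B_j(t)$, so $\Pi$ commutes with them. Equivalently, $P_{-it}\Pi P_{it}$
commutes with every $\sigma_j$. This operator is periodic in $t$, and its
Fourier coefficients $\Pi^{(d)}$, which have the matrices
$\Pi_{kl}1_{\{k^2-l^2=d\}}$, also commute with every $\sigma_j$.

For $d\ne0$ the equation $k^2-l^2=d$ has finitely many solutions. So the
range of $\Pi^{(d)}$ is a finite-dimensional space of sine polynomials,
invariant under every $\sigma_j$. If it were non-zero, multiplication by
each $\sigma_j$ would have a sine polynomial as an eigenfunction. Then
each $\sigma_j$ would be constant, contrary to \eqref{rho}. Hence $\Pi$
is diagonal. Since $\Pi\psi=\psi$ and $(\psi,h_1)\ne0$, we get
$\Pi h_1=h_1$. So $\varphi(h_1)=0$, a contradiction.
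\end{proof}

\subsection{Construction and consistency of the estimator}

For $0<\eps\le1$ put $\omega_k=\nu_k-e^{\rho k}$, so that
$0\le\omega_k\le\min(1,\eps k)\nu_k$. By \eqref{crit}, the sum
$\sum_kk^2\omega_k^2|\gamma_k|^2$ increases continuously from $0$ to
$\infty$ with $c$. Choose $c=c(\eps)$ so that the sum equals one. Then
$\Gamma(\nu)\le\Gamma_0$, with $\Gamma_0$ independent of $\eps$.

Define vectors $f$, $g_l$, $\tilde g_l$ in $\ell_2(\mathbb Z;\ell_2)$,
whose norm we denote by $\|\cdot\|$, by
$$
f(k)=k\omega_k\gamma_k,\qquad g_l(k)=k\omega_kM_{kl},\qquad
\tilde g_l(k)=\sum_{d\in I_l}e^{-\rho d}f(k+d),
$$
with $f(k)=g_l(k)=0$ for $k\le0$. Then $\|f\|=1$, and
\begin{equation}\label{g}
\|g_l\|\le6\Gamma_0\,l\nu_l,\qquad\|g_l-\tilde g_l\|\le C_l\,\eps .
\end{equation}
The first bound is Lemma \ref{col}. For the second, let $k\ge l$, so that
$M_{kl}=\sum_{d\in I_l}\gamma_{k+d}$. With $p=k+d$ we have
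$|\omega_k-e^{-\rho d}\omega_p|\le C_l\eps\nu_p$ and
$\omega_p\le\eps p\nu_p$. Hence
$|k\omega_k-e^{-\rho d}p\omega_p|\le C_l\eps p\nu_p$, and these $k$
contribute at most $C_l\eps\Gamma_0$. The finitely many non-zero
coordinates with $k<l$ are $O(\eps)$.

Let $\hat f(x)=\sum_kf(k)e^{ikx}$. Then
$\mu_\eps(dx)=|\hat f(x)|^2dx/(2\pi)$ is a probability measure on the
circle. Fix a sequence of values $\eps\to0$ along which $\mu_\eps$
converges weakly to a probability measure $\mu$.

We select a subsequence $\eps_n$ and numbers $K_n\ge n^{14}e^{\rho n^4}$
recursively; a superscript $n$ refers to $\eps=\eps_n$. Given $K_n$, take
$\eps_n\le n^{-4}$ so small that
\begin{equation}\label{low}
\sum_{l\le n^4}\big(\|g_l^n-\tilde g_l^n\|
+\|1_{\{k\le nK_n\}}g_l^n\|\big)\le n^{-2}.
\end{equation}
Then take $K_{n+1}\ge2n^3K_n$ so large that
\begin{equation}\label{high}
\sum_{l\le n^4}\|1_{\{k>K_{n+1}/n^2\}}g_l^n\|\le n^{-2}.
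\end{equation}
The weights in (F2) are
$$
\omega_{nk}=e^{\rho k}\big(e^{\eps_n\min(k,c(\eps_n))}-1\big).
$$
The construction does not involve $\theta$, $T$ or $u_0$.

\begin{proof}[Proof of (F2)]
Put $Y^n(t)=\sum_lu_l(t)g_l^n$ and $X_k^n=k^2\omega_{nk}u_k(T)$. The
ratio in (F2) is
$\sum_{n\le N}\|Y^n(T)\|^2\big/\big(2\sum_{n\le N}\|X^n\|^2\big)$. For a
time interval $I$ let
$$
[Y]_I^2=\sum_k\sup_{t\in I}\E|Y_k(t)|^2 .
$$
By \eqref{g} and Lemma \ref{tail},
\begin{equation}\label{Y}
[Y^n]_{[T/2,T]}\le C,\qquad
\Big[\sum_{l>n^4}u_lg_l^n\Big]_{[T/2,T]}\le Cn^{-2}.
\end{equation}

\emph{The numerator.} By \eqref{low}, \eqref{Y} and the Borel--Cantelli
lemma, $Y^n(T)-\sum_{l\le n^4}u_l(T)\tilde g_l^n\to0$ almost surely. The
Fourier series of $\tilde g_l$ is $S_l(x-i\rho)\hat f(x)$. Parseval's
identity and the uniform convergence of the series for $\Psi$ give
\begin{equation}\label{Q}
\|Y^n(T)\|^2\to Q=\int|\Psi(x-i\rho)|^2\mu(dx)\qquad\text{a.s.}
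\end{equation}
Apply Lemma \ref{nonzero} at $z=x_0-i\rho$, where $x_0$ is a fixed point
of the support of $\mu$. Since $\Psi$ is continuous, $0<Q<\infty$ almost
surely.

\emph{The denominator.} Let $t_n=T-K_n^{-2}$, with $n$ so large that
$t_n\ge T/2$, and let $J_n=\{k:nK_n<k\le K_{n+1}/n^2\}$. Define
$$
\bar Y^n=\sum_{l\le n^4}u_l(t_n)1_{J_n}g_l^n,\qquad
\bar X_k^n=\int_{t_n}^{t_{n+1}}ke^{-\theta k^2(T-s)}\,
\bar Y_k^n\cdot dW(s).
$$
By \eqref{modes}, $\|u_l(t)-u_l(t_n)\|_\Omega\le Cl/K_n$ for
$t\in[t_n,T]$. Also $\|g_l^n\|\le Cle^{\rho l}$ for $l\le n^4$, and
$\sum_{l\le n^4}l^2e^{\rho l}/K_n\le n^{-2}$. Together with \eqref{low},
\eqref{high} and \eqref{Y}, this gives
\begin{equation}\label{freeze}
[Y^n-1_{J_n}Y^n]_{[T/2,T]}+[Y^n-\bar Y^n]_{[t_n,T]}\le Cn^{-2}.
\end{equation}
Again by \eqref{modes},
$$
X_k^n=k^2\omega_{nk}e^{-\theta k^2T/2}u_k(T/2)
+\int_{T/2}^Tke^{-\theta k^2(T-s)}\,Y_k^n(s)\cdot dW(s).
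$$
The first term has norm $O(\eps_n)$ in $L_2(\Omega;\ell_2)$. To estimate
the second, note that $\int_Ik^2e^{-2\theta k^2(T-s)}ds\le1/(2\theta)$
for all $k$ and all $I\subset[0,T]$. In particular $\E\|X^n\|^2<\infty$
for every $n$. For $k\in J_n$, the same integral is at most
$e^{-2\theta n^2}/(2\theta)$ if $I=[T/2,t_n]$, and at most $n^{-4}$ if
$I=[t_{n+1},T]$. The It\^o isometry, \eqref{Y} and \eqref{freeze} now
yield
$$
\E\|X^n-\bar X^n\|^2+\E\|Y^n(T)-\bar Y^n\|^2\le Cn^{-4}.
$$
So both differences tend to zero almost surely.

The vector $\bar X^n$ is $\mathcal F_{t_{n+1}}$-measurable. Given
$\mathcal F_{t_n}$, it is centered Gaussian, and
$$
m_n=\E\big(\|\bar X^n\|^2\mid\mathcal F_{t_n}\big)
=\frac{1+o(1)}{2\theta}\,\|\bar Y^n\|^2\to\frac Q{2\theta}
\qquad\text{a.s.}
$$
The conditional variance of $\|\bar X^n\|^2$ is at most $2m_n^2$. Thus
the martingale $\sum_n(\|\bar X^n\|^2-m_n)/n$ has almost surely summable
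conditional variances, and it converges almost surely. By Kronecker's
lemma, the averages of $\|\bar X^n\|^2$ tend to $Q/(2\theta)$. Since
$\|X^n-\bar X^n\|\to0$, so do the averages of $\|X^n\|^2$. Together with
\eqref{Q}, this proves (F2).
\end{proof}

\begin{example}
Formula (F2), with $\rho=0$, applies to the noises $x\,u\,dW$ and
$\sin x\,u\,dW$. More generally, a trigonometric polynomial whose even
extension is analytic at zero is a cosine polynomial. So every finite
family of trigonometric polynomials, not all constant, falls under (F1)
or (F2). Formula (F2) also applies to $\sigma(x)u\,dW$ with any non-zero
$\sigma\in C_0^\infty(0,\pi)$, although $u(T)$ is then infinitely
differentiable.
\end{example}

\section{Non-existence of Closed-form Exact Estimators}\label{s5}

The second formula in \eqref{old} works because $(u_k(T),u_n(T))$ lies on
a curve that depends on $\theta$. One non-constant coefficient can
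destroy all relations of this kind.

\begin{theorem}
Consider $du-\theta u_{xx}dt=\cos x\,u\,dW$ with a known $u_0\ne0$. For
all $\theta,T>0$ and $N\ge1$, the vector $U_N=(u_1(T),\dots,u_N(T))$ has
a density. Consequently, for every Borel function
$F:\mathbb R^N\to\mathbb R$, we have
$\mathbb P_\theta(F(U_N)=\theta)=0$ for all but countably many $\theta$.
\end{theorem}

The proof follows the pattern of Ocone's theorem on the cubic sensor
\cite{O}. As in \cite{MP}, the roughness of the Wiener path is used to
separate terms that are not adapted.

\begin{proof}
Let $\sigma=\cos x$. For a continuous path $W$, the solution is
$u=e^{W\sigma}v$, where $v_t=\mathcal L_tv$ and
$\mathcal L_t=\theta(\partial_x+W(t)\sigma')^2-\sigma^2/2$. Replacing $W$
by $W+\eta$, with $\eta\in C^1$ and $\eta(0)=0$, has the same effect on
$u$ as adding the potential $\dot\eta\sigma$ to $\mathcal L_t$. So $U_N$
is a smooth function of $\eta$. For $\phi$ in the span of
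$h_1,\dots,h_N$, the derivative of $(u(T),\phi)$ in the direction $\eta$
is
$$
\int_0^T\dot\eta(t)\,(p(t),\sigma v(t))\,dt,\qquad\text{where}\quad
-p_t=\mathcal L_t^*p,\quad p(T)=e^{W(T)\sigma}\phi .
$$
On $(0,T]$ both $p$ and $v$ are continuously differentiable, with values
in the smooth odd periodic functions.

Let $W$ be nowhere differentiable, and suppose that the derivative
vanishes for all $\eta$. Then $(p,\sigma v)\equiv0$. If $f$ is a cosine
polynomial with $(p,fv)\equiv0$, then
$$
0=\frac d{dt}(p,fv)=-\theta(p,2f'v_x+f''v)-2\theta W(t)\,(p,\sigma'f'v).
$$
Both inner products on the right are continuously differentiable in $t$,
and $W$ is nowhere differentiable, so $(p,\sigma'f'v)\equiv0$. In the
variable $c=\cos x$, the map $f\mapsto\sigma'f'$ is $(1-c^2)\,d/dc$.
Applied repeatedly to $f=c$, it produces multiples of $1-c^2$ of degrees
$2,3,\dots$. At $t=T$ we conclude that $\phi\,u(T)\sin^2x$ is orthogonal
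to all polynomials in $\cos x$. So $\phi\,u(T)=0$, and $\phi=0$ by Lemma
\ref{apriori}.

Thus, for almost every path, there are polynomials $\eta_1,\dots,\eta_N$
with rational coefficients, vanishing at zero, along which $U_N$ has a
non-zero Jacobian. Fix one such collection and condition on the component
of $W$ orthogonal to it in the Cameron--Martin sense. By the inverse
function theorem, the law of $U_N$, restricted to the event that this
Jacobian is non-zero, is absolutely continuous. There are countably many
collections, so $U_N$ has a density. Finally, the sets $F^{-1}(\theta)$
are disjoint, so at most countably many of them have positive Lebesgue
measure.
\end{proof}

\end{document}
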